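\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\hol}{\operatorname{hol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reduction to the Holonomy for Smooth Invariants\\ without Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

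\begin{abstract}
Reduction to the isotropy builds the $G$-invariants of a product $X\times M$ from the invariants of a subgroup, provided that $G$ acts transitively on $M$. We remove this hypothesis for smooth proper actions. The isotropy subgroup is replaced by a \emph{holonomy subgroup} $W$, and a single, possibly discontinuous, canonicalization turns $W$-invariants of class $C^r$ into $G$-invariants of class $C^r$. For linear actions, $W$ is minimal. We then determine the cost of discarding $W$ as well. The least number of weighted canonicalizations that symmetrize unconstrained functions and preserve $r$ derivatives is $\Theta(r^\kappa)$, where $\kappa$ is the largest dimension of a holonomy orbit in a slice representation. For rigid motions of four or more points in $\RR^3$ the answer is $\Theta(r^3)$, attained by an explicit algorithm. For permutations of $n$ points, preserving one derivative already requires all $n!$ orderings.
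\end{abstract}

\section{Introduction}
\label{sec:intro}

Invariant models are often used through their derivatives. A travel-time network is trained on the norm of its gradient, and a learned energy is differentiated to obtain forces. A method for imposing symmetry on such models must therefore preserve smoothness as well as expressivity.

Let a group $G$ act diagonally on $X\times M$. Garc\'ia-Castellanos, Bellaard, Duits, Pelt and Bekkers \cite{source} treat the case where $G$ is transitive on $M$. If $H$ is the stabilizer of $p_0\in M$ and $\rho(p)\cdot p=p_0$, their \emph{Generalized Reduction to the Isotropy} says that
\begin{equation}
\label{eq:source}
f_G(x,p)=f_H(\rho(p)\cdot x)
\end{equation}
is a one-to-one correspondence between $H$-invariants on $X$ and $G$-invariants on $X\times M$. This leaves three questions. What replaces $H$ when no factor is homogeneous? Can a smaller group be used? And what does it cost to start from a function with no symmetry at all?

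Existing answers to the last question concern mainly continuity. Dym, Lawrence and Siegel \cite{dls} show that one canonicalization often cannot preserve continuity, while a weighted sum of polynomially many can, for rotations or permutations of point clouds in fixed dimension. A recent survey \cite[Section~7.4]{survey} points out that such guarantees do not provide the differentiability that force models need. Appendix~\ref{app:related} discusses further work.

We answer all three questions for smooth proper actions. The \emph{Reduction to the Holonomy} (Theorem~\ref{thm:hol}) has the form of \eqref{eq:source}, needs no transitivity, and loses no derivatives. When $M$ is homogeneous it refines \eqref{eq:source} to a subgroup of $H$. Theorem~\ref{thm:size} then gives matching upper and lower bounds on the number of canonicalizations needed for unconstrained $C^r$ functions. Section~\ref{sec:use} applies these results to Equivariant Neural Fields \cite{wessels,eikonal} whose conditioning space is not homogeneous.

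\section{Main Result}
\label{sec:main}

This section states the results. The classical facts we use are listed in Appendix~\ref{app:prelim}, and the proofs are in Appendix~\ref{app:proofs}.

\textbf{Problem Formulation.}\hspace{5pt} Let a Lie group $G$ act smoothly and properly on a manifold $Z$, with $Z/G$ connected. The main example is $Z=X\times M$, where properness on one factor is enough. We fix a complete invariant Riemannian metric, which always exists \cite{kank}. For a linear action we use an invariant inner product. The aim is to produce all $G$-invariant $C^r$ functions from $C^r$ functions with less symmetry.

\textbf{Approach Overview.}\hspace{5pt} Without transitivity, one reference point no longer represents every orbit. We move it to the other orbits along geodesics orthogonal to them. It may return to its own orbit in a different position, and these displacements form the residual group.

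\subsection{Orbit Equivalence}

Write $G_z$ for the stabilizer of $z$, and $N_z\subseteq T_zZ$ for the normal space to $G\cdot z$. The action of $G_z$ on $N_z$ is the \emph{slice representation}, and $z$ is \emph{principal} if this action is trivial. Principal points form a dense open set $Z_\pr$.

\begin{definition}[Holonomy subgroup]
Two principal points are \emph{linked} if they are joined by a geodesic orthogonal to the orbits. This geodesic may cross non-principal orbits. The classes of the equivalence relation generated by linking are the \emph{leaves}. For a principal point $z_0$ with leaf $\LL$, set
\[
W_0:=\{g\in G\mid g\cdot\LL=\LL\},\qquad W:=\overline{W_0},\qquad P:=\overline{\LL}.
\]
We call $W$ the \emph{holonomy subgroup} and $(W,P)$ the \emph{holonomy pair} at $z_0$.
\end{definition}

Every leaf meets every principal orbit, so a change of $z_0$ only conjugates $W$. The stabilizer $G_{z_0}$ lies in $W$ and fixes $P$ pointwise.

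\begin{lemma}[Orbit Equivalence]
\label{lem:orb}
The set $P$ meets each $G$-orbit in exactly one $W$-orbit. Hence $Z/G\cong P/W$.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{app:hol}.

\begin{remark}[A homogeneous factor]
\label{rem:hom}
Let $Z=X\times G/H$ with $H$ compact, and let $p_0=eH$. Choose a complete $H$-invariant metric on $X$, and an $H$-invariant complement $\mm$ of $\hh$ in the Lie algebra of $G$, with an invariant inner product. Declaring $T_xX$ and $\mm\cdot(x,p_0)\cong\mm$ orthogonal defines a complete invariant metric on $Z$, the connection metric \cite{vilms}. Its normal spaces are tangent to the fibres $X\times\{p\}$, so every leaf lies in one fibre. Taking $z_0$ over $p_0$ gives $P\subseteq X\times\{p_0\}$ and $W\le H$. If $X$ is a point, then $W=H$.
\end{remark}

\begin{tcolorbox}[title=Intuition for the holonomy subgroup]
Let $\mathrm{O}(n)$ act on symmetric matrices by conjugation. At a diagonal matrix with distinct entries, all normal directions are diagonal. Thus $P$ is the space of diagonal matrices, and $W$ acts on it by permuting the entries.

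Now let $\mathrm{SO}(3)$ act on three vectors. Normal motions are those with zero angular momentum. Like a falling cat, the configuration can use them to return to its original shape in any orientation, so $W=\mathrm{SO}(3)$. A smooth symmetrization must reproduce averages over $W$ to high order. A finite sum does this exactly in the first example, while the second needs larger and larger cubature rules.
\end{tcolorbox}

\subsection{Reduction to the Holonomy}

By Lemma~\ref{lem:orb} there are maps $\rho:Z\to G$ with $\rho(z)\cdot z\in P$ for all $z$. Fix any one, with no regularity assumption, and put $T(z):=\rho(z)\cdot z$.

\begin{theorem}[Reduction to the Holonomy]
\label{thm:hol}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every set $Y$, the formula $f_G:=f_W\circ T$ is a bijection from $W$-invariant maps $P\to Y$ to $G$-invariant maps $Z\to Y$. It does not depend on $\rho$.
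\item Let $0\le r\le\infty$. If $f_W\in C^r(Z)$ is $W$-invariant, then $f_W\circ T\in C^r(Z)$. Every $G$-invariant $C^r$ function has this form.
\item Suppose that $G$ is compact and acts linearly. Let $L\le G$ be closed, and let $T':Z\to Z$ be constant on orbits with $T'(z)\in G\cdot z$. If $f\circ T'$ is smooth for every smooth $L$-invariant $f$, then $W\subseteq L\,G_{z_0}$ for a suitable principal point $z_0$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:hol}.

\begin{remark}
In the setting of Remark~\ref{rem:hom}, the choice $f_W(x,p)=f_H(x)$ gives back \eqref{eq:source}. So Theorem~\ref{thm:hol} contains the smooth proper case of the theorem of \cite{source}, which is stated there for bare sets. Part (c) says that, for linear actions, $W$ is minimal up to conjugation and up to elements that act trivially on $P$.
\end{remark}

To go below $W$, we must therefore combine several canonicalizations, as in \cite{dls,shumaylov}.

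\begin{definition}[Weighted canonicalization]
A \emph{weighted canonicalization} of size $s$ is a family of probability measures $\nu_z=\sum_{i=1}^s w_i(z)\,\delta_{\rho_i(z)\cdot z}$, with $\rho_i(z)\in G$, such that $\nu_{g\cdot z}=\nu_z$. Its operator
\[
Rf(z):=\sum_{i=1}^s w_i(z)\,f(\rho_i(z)\cdot z)
\]
is a projection onto the $G$-invariant functions. It has \emph{order $r$} if $R(C^j(Z))\subseteq C^j(Z)$ for all $j\le r$. We write $s_r(Z)$ for the least size that achieves order $r$, or $\infty$ if there is none.
\end{definition}

For an orthogonal representation $V$ of a compact group, let $\hol(V):=\dim(W\cdot z_0)$. Define
\[
\kappa(Z):=\max_{z\in Z}\hol(N_z).
\]
This number depends only on the slice representations, so it is independent of the metric. We say that the action has \emph{finite type} if the images of the groups $G_z$ in $\mathrm{O}(N_z)$ fall into finitely many classes under linear isometry. This holds if $Z/G$ is compact, or if $Z=G\times_HV$ for a representation $V$ of a compact subgroup $H$.

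\begin{theorem}[Reduction to Unconstrained Functions]
\label{thm:size}
For every action of finite type there are constants $c,C>0$ such that
\[
c\,r^{\kappa(Z)}\;\le\;s_r(Z)\;\le\;C\,r^{\kappa(Z)}\qquad\text{for all integers } r\ge1.
\]
The lower bound holds even if $R$ is only required to map $C^\infty(Z)$ into $C^r(Z)$.
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:size}.

\subsection{Properties of the Reduction}

The next two statements are proved in Appendix~\ref{app:props}.

\subsubsection{Preserving All Derivatives}

A representation is \emph{polar} if, for a principal point $x$, the subspace $N_x$ is orthogonal to the orbits at each of its points \cite{dadok}.

\begin{corollary}
\label{cor:polar}
For an action of finite type, $s_\infty(Z)<\infty$ if and only if every slice representation is polar. For a polar representation $V$, we have $s_r(V)=|W\cdot z_0|$ for all large $r$ and for $r=\infty$.
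\end{corollary}

By a theorem of Lytchak and Thorbergsson \cite{lt}, the slice representations are all polar exactly when $Z/G$ is a Riemannian orbifold.

\subsubsection{Permutations}

For $S_n$ acting on $n$ points in $\RR^d$, continuity can be preserved with at most $n^{2(d-1)}$ terms \cite{dls}. No saving over full averaging survives one derivative.

\begin{proposition}
\label{prop:perm}
For $S_n$ permuting the columns of $\RR^{d\times n}$, we have $s_r(\RR^{d\times n})=n!$ for all $d,r\ge1$.
\end{proposition}

\section{Use Case: Equivariant Neural Fields}
\label{sec:use}

Consider a field with $m\ge1$ query points, conditioned on $n\ge1$ latent positions. Thus $X=(\RR^d)^m$, $M=(\RR^d)^n$, and $G$ is $\mathrm{E}(d)$ or $\mathrm{SE}(d)$ with $d\ge2$. The Eikonal problem of \cite{eikonal} has $m=2$, and its loss involves the gradient of the field. For $n\ge2$ the space $M$ is not homogeneous. Subtracting one latent position from all other points leaves $k:=m+n-1$ vectors and the full rotational symmetry.

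\begin{proposition}
\label{prop:enf}
For this action, $\kappa(X\times M)=\binom{\min(d,k)}{2}$. In particular, $s_r=\Theta(r^3)$ when $d=3$ and $k\ge3$.
\end{proposition}

Algorithm~\ref{alg} attains this rate for $\mathrm{SE}(3)$. Fix a smooth $\eta\ge0$ that vanishes near $0$ and is positive on $[1/k,1]$. For a nonzero matrix $y$ with columns $y_1,\dots,y_k$ and Frobenius norm $|y|$, let
\[
\omega_j(y):=\frac{\eta(|y_j|^2/|y|^2)}{\sum_l\eta(|y_l|^2/|y|^2)}.
\]
Let $\sigma$ be the rotation by $2\pi/(r+1)$ about $e_1$. Choose rotations $g_1,\dots,g_A$ and weights $\lambda_a>0$ such that $\sum_a\lambda_aQ(g_ae_1)$ is the mean of $Q$ over $S^2$ for all polynomials $Q$ of degree at most $r$. The product Gauss rule has $A=(r+1)(\lfloor r/2\rfloor+1)$.

\begin{algorithm}[ht]
\caption{A $C^r$ rotation invariant from an unconstrained $C^r$ function}
\label{alg}
\DontPrintSemicolon
\KwIn{$f:\RR^{3\times k}\to\RR$ with $k\ge2$, and $x\in\RR^{3\times k}$}
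\KwOut{$Rf(x)$}
\lIf{$x=0$}{\Return $f(0)$}
$\bar f(\cdot):=\frac1{r+1}\sum_{a=1}^A\sum_{b=0}^r\lambda_a f(g_a\sigma^b\,\cdot)$\;
\For{each $i$ with $\omega_i(x)>0$}{
$y:=$ the projection of the columns of $x$ onto $x_i^\perp$\;
\eIf{$y=0$}{
$F_i:=\bar f(\rho x)$, for any rotation $\rho$ with $\rho x_i=|x_i|e_1$\;
}{
$F_i:=\sum_{j:\,\omega_j(y)>0}\omega_j(y)\bar f(\rho_jx)$, where the rotation $\rho_j$ has $\rho_jx_i=|x_i|e_1$, $\rho_jy_j=|y_j|e_2$\;
}}
\Return $\sum_i\omega_i(x)F_i$
\end{algorithm}

\begin{proposition}
\label{prop:alg}
Algorithm~\ref{alg} is a weighted canonicalization of order $r$ and size at most $k(k-1)(r+1)A$ on all of $\RR^{3\times k}$, including collinear configurations.
\end{proposition}

Two antipodal nodes give order $1$ with $4k(k-1)$ evaluations. A regular tetrahedron gives order $2$ with $12k(k-1)$. For comparison, the continuous frame of \cite{dls} uses $k(k-1)$. Both propositions are proved in Appendix~\ref{app:comp}.

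\section{Discussion and Future Work}

The holonomy subgroup takes over the role of the isotropy subgroup when transitivity fails, and its orbit dimensions in the slices determine the cost of smooth symmetrization. An operator of order $r$ is a continuous projection of $C^r(Z)$ onto the invariants. It therefore turns any model class that is dense in $C^r(Z)$ into one that is dense in the $C^r$ invariants.

The constants in Theorem~\ref{thm:size} depend on the action, and we have not determined their optimal growth in the number of points for rotations. The lower bound uses nonnegative weights. Signed weights, general equivariant outputs and numerical performance are not treated here.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Canonicalization.} Weighted frames \cite{dls} extend canonicalization \cite{kaba} and frame averaging \cite{puny}. Their least size in the continuous case is a topological quantity \cite{kw,genus}. Pozdnyakov and Ceriotti \cite{pc} average smoothly over coordinate systems built from pairs of points, with a separate treatment of collinear configurations. Algorithm~\ref{alg} takes the pair frames from \cite{pc,dls} and adds the cubature that makes them differentiable at those configurations. We know of no earlier determination of the growth of $s_r$.

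\paragraph{Restriction theorems.} The closest relatives of Theorem~\ref{thm:hol} are the restriction theorems for polar actions \cite{dk,pt} and for the fixed space of a principal stabilizer \cite{lr}. The $C^r$ statement for symmetric matrices is studied in \cite{ball,silhavy}. Generalized sections \cite{got,magata} give orbit equivalences for non-polar actions. Every closed generalized section through $z_0$ contains $P$, and we do not need $P$ to be a manifold. Our leaves are a variant of Wilking's dual leaves \cite{wilking}, with corners allowed only at principal points. Their role in molecular motion goes back to Guichardet \cite{guichardet}.

\paragraph{Techniques.} The Laplacian is used to compare invariant functions on isometric orbit spaces in \cite{ar}. The quadratic penalty in Lemma~\ref{lem:poly} is familiar from inf-convolution \cite{ll}. Cubature by Carath\'eodory's theorem is Tchakaloff's classical argument, and designs are built along chains of subgroups in \cite{bannai}. The last step of our lower bound is the usual squaring argument for designs \cite{dgs}.

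\section{Mathematical Preliminaries}
\label{app:prelim}

\paragraph{Proper actions \cite{palais,ab}.} Stabilizers are compact and orbits are closed. For small $\varepsilon$, the map $[g,v]\mapsto g\cdot\exp_zv$ is a diffeomorphism from $G\times_{G_z}\{v\in N_z:|v|<\varepsilon\}$ onto an open \emph{tube}. In the tube, $\exp_zv$ is principal exactly when $v$ is principal for $G_z$. The set $Z_\pr$ has full measure and consists of the points whose stabilizer lies in one particular conjugacy class. The quotient $Z/G$ is metrizable, of covering dimension at most $\dim Z$, and invariant open covers admit smooth invariant partitions of unity.

A geodesic orthogonal to one orbit is orthogonal to every orbit it meets. A shortest geodesic from a point to an orbit is of this kind, which is why every leaf meets every principal orbit. The stabilizer of a principal point fixes all normal geodesics from it, so the stabilizer is constant along a leaf.

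\paragraph{Invariant theory.} Let a compact Lie group $H$, with Lie algebra $\hh$, act orthogonally on $V$.
\begin{itemize}
\item (Hilbert) Invariant polynomials separate orbits and have finitely many homogeneous generators. Equivariant polynomial maps $V\to V$ form a finitely generated module over them.
\item (Schwarz \cite{schwarz}) Every smooth invariant is a smooth function of these generators.
\item (Kempf--Ness \cite{kn,dk}) If $z\in V_\CC$ satisfies $\ip{\xi z}{z}=0$ for all $\xi\in\hh$, in the Hermitian product, then $H_\CC\cdot z$ is Zariski closed and the stabilizer of $z$ in $H_\CC$ is $(H_z)_\CC$.
\end{itemize}
Here $N_x=(\hh x)^\perp$. Since $\hh$ acts by skew-symmetric maps,
\begin{equation}
\label{eq:sym}
x\in N_x,\qquad y\in N_x\iff x\in N_y.
\end{equation}
In particular, a point of an orbit nearest to $y$ lies in $N_y$. Principal points $x,y$ are linked exactly when $y\in N_x$.

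\paragraph{Two analytic lemmas.} Give $C^j$ its Fr\'echet topology of locally uniform convergence of derivatives. Each functional $f\mapsto Rf(x)$ is continuous. By the closed graph theorem, $R$ is therefore continuous whenever it maps one such space into another.

\begin{lemma}[Parameters]
\label{lem:param}
Let $R$ have order $r<\infty$ on $V$, let $U\subseteq\RR^a$ be open, and let $f\in C^j(U\times V)$ with $j\le r$. Then $(u,x)\mapsto R[f(u,\cdot)](x)$ is $C^j$.
\end{lemma}
\begin{proof}
For fixed $x$ the operator is a finite sum, so it commutes with $\partial_u^\alpha$. If $|\alpha|+|\beta|\le j$, then $u\mapsto\partial_u^\alpha f(u,\cdot)$ is continuous into $C^{|\beta|}(V)$. Hence $\partial_x^\beta\partial_u^\alpha Rf$ exists and is jointly continuous. These functions are the distributional derivatives of $Rf$ of order at most $j$, so $Rf$ is $C^j$.
\end{proof}

Call a weighted canonicalization on $V$ \emph{conical} if $\nu_{tx}$ is the dilate of $\nu_x$ by $t$ for all $t>0$.

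\begin{lemma}[The origin]
\label{lem:cone}
Let $R$ be conical and $r<\infty$. Suppose that $R$ maps $C^j(V)$ into $C^j(V\setminus\{0\})$ for all $j\le r$, and maps polynomials of degree at most $r$ to polynomials. Then $R$ has order $r$.
\end{lemma}
\begin{proof}
Let $f\in C^j(V)$ with $j\le r$. We may subtract its Taylor polynomial of degree $j$ at $0$. Then $f_t(x):=t^{-j}f(tx)$ tends to $0$ in $C^j(V)$ as $t\downarrow0$. Hence $t^{-j}(Rf)(t\,\cdot)=Rf_t$ tends to $0$ in $C^j(V\setminus\{0\})$. On the unit sphere this says that $D^iRf(x)=o(|x|^{j-i})$ for $i\le j$. Since $Rf(0)=0$, it follows that $Rf\in C^j(V)$.
\end{proof}

\section{Reduction to the Holonomy}
\label{app:proofs}

In Appendices~\ref{app:lines} and~\ref{app:construct}, a compact Lie group $H$ acts orthogonally on $V$. Integrals over compact groups use normalized Haar measure.

\subsection{Lines Orthogonal to the Orbits}
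\label{app:lines}

Both bounds rest on the fact that, along such a line, degenerations occur only at \emph{real} parameters. Fix generators $\Phi_1,\dots,\Phi_\ell$ of the module of equivariant polynomial maps $V\to V$, and let $D\ge1$ bound their degrees.

\begin{lemma}
\label{lem:line}
Let $x$ be principal, $J:=H_x$, $v\in N_x$ and $x_t:=x+tv$. There is a nonzero $b\in\RR[t]$, with only real roots, such that:
\begin{enumerate}[label=(\roman*)]
\item for every $J$-fixed $u\in V$, we have $b(t)u=\sum_ia_i(t)\Phi_i(x_t)$ for some $a_i\in\RR[t]$;
\item for real $t$, the point $x_t$ is principal if and only if $b(t)\neq0$.
\end{enumerate}
In particular, principal points are dense in $N_x$.
\end{lemma}
\begin{proof}
Since $J$ fixes $x$ and $v$, the vectors $\Phi_i(x_t)$ are polynomials in $t$ with coefficients in the fixed space $V^J$. Write them as the columns of a matrix in a basis of $V^J$, and let $b$ be the greatest common divisor of its minors of size $\dim V^J$. Cramer's rule and B\'ezout's identity give (i).

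Let $t\in\CC$ satisfy $H_{x_t}=J$. This holds if $t$ is real and $x_t$ is principal. It also holds for every non-real $t$, since an element of $H$ fixing $x_t$ then fixes both $x$ and $v$. From $\ip{\xi x}{v}=0$ and skew-symmetry we get $\ip{\xi x_t}{x_t}=0$ for all $\xi\in\hh$. By Kempf--Ness, for $u\in V^J$ the rule $gx_t\mapsto gu$ is a regular map on the closed subvariety $H_\CC\cdot x_t$. Extend it to a polynomial map on $V_\CC$ and average over $H$. The result is equivariant and sends $x_t$ to $u$. So the $\Phi_i(x_t)$ span $V^J_\CC$, and $b(t)\ne0$.

Conversely, let $t$ be real with $b(t)\ne0$. Then (i) with $u=x$ gives $H_{x_t}\subseteq J$. Hence $H_{x_t}=J$, and $x_t$ is principal.
\end{proof}

Consider a family of probability measures $\mu_x$ on the orbits $H\cdot x$, with $\mu_{hx}=\mu_x$. Call it \emph{$r$-polynomial}, for $r\le\infty$, if $x\mapsto\int Q\,d\mu_x$ is a polynomial for every polynomial $Q$ of degree at most $r$. When $H_x$ fixes $u$, define $\tau_{x,u}:H\cdot x\to H\cdot u$ by $hx\mapsto hu$.

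\begin{lemma}[Transport]
\label{lem:transport}
If $(\mu_x)$ is $r$-polynomial and $x,u$ lie in the same leaf, then
\[
\int Q\circ\tau_{x,u}\,d\mu_x=\int Q\,d\mu_u\qquad\text{whenever }\deg Q\le r/D.
\]
\end{lemma}
\begin{proof}
We may assume that $Q$ is homogeneous of degree $j$. The identity is trivial for $x=u$, so it suffices to show that its left side is unchanged when $x$ is replaced by a linked point $x+v$. For real $t$ with $x_t$ principal, put $m(t):=\int Q\circ\tau_{x_t,u}\,d\mu_{x_t}$. By Lemma~\ref{lem:line}(i) and equivariance,
\[
b(t)^j\,m(t)=\int Q\Big(\sum_ia_i(t)\Phi_i(z)\Big)\,d\mu_{x_t}(z).
\]
The integrand is a polynomial in $(t,z)$ of degree at most $jD\le r$ in $z$, so the right side is a polynomial in $t$. Thus $m$ is a rational function with only real poles. It is bounded by $\max_{H\cdot u}|Q|$ on the real line minus finitely many points. So it has no poles and is constant. Finally, $b(0)b(1)\neq0$ by Lemma~\ref{lem:line}(ii), so $m(0)=m(1)$.
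\end{proof}

\begin{lemma}[Rescaling]
\label{lem:blow}
For $x$ near $0$, let $\nu_x$ be a finite nonnegative measure on $H\cdot x$, with $\nu_{hx}=\nu_x$ and $\nu_0=\delta_0$. Suppose that $x\mapsto\int Q\,d\nu_x$ is $C^r$ for every polynomial $Q$. For each orbit $H\cdot x$, let $\mu_x$ be any subsequential weak limit, as $t\downarrow0$, of $\nu_{tx}$ dilated by $1/t$. Then $(\mu_x)$ is $r$-polynomial.
\end{lemma}
\begin{proof}
Taking $Q=1$ shows that the masses tend to $1$, so the limits exist and are probability measures. Let $Q$ be homogeneous of degree $j\le r$. The function $F(x)=\int Q\,d\nu_x$ is $C^j$ and $O(|x|^j)$. Hence $\int Q\,d\mu_x=\lim_{t\downarrow0}t^{-j}F(tx)$ is the Taylor term of $F$ of degree $j$ at $0$.
\end{proof}

\begin{lemma}[Polynomial criterion]
\label{lem:poly}
Let $F:V_\pr\to\RR$ be smooth, $H$-invariant, bounded on bounded sets, and positively homogeneous of integer degree $k$. Suppose that, for every principal $x$ and every $v\in N_x$, the function $t\mapsto F(x+tv)$ agrees with a polynomial wherever it is defined. Then $F$ is the restriction of a polynomial.
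\end{lemma}
\begin{proof}
If $k<0$, boundedness near $0$ forces $F=0$. Let $k\ge0$ and argue by induction on $k$.

\textbf{Step 1: Normal spaces.} We have $|F(x)|\le C|x|^k$, so the polynomials in $t$ have degree at most $k$. By Taylor's formula at a principal point $x$, the function $F$ agrees on $N_x\cap V_\pr$ with a polynomial $F_x$ on $N_x$ of degree at most $k$. Let $B$ be the open unit ball of $V$. By density, $|F_x|\le C$ on $B\cap N_x$. All norms on a finite-dimensional space are equivalent, so the gradient and Hessian of $F_x$ on $B\cap N_x$ are bounded by a constant $A_0$ independent of $x$.

\textbf{Step 2: Second derivatives in all directions.} Let $x,z\in B$ be principal. By invariance, $\nabla F(x)\in N_x$. By Lemma~\ref{lem:line}, the point $y:=x+\nabla F(x)/A$ is principal for all but finitely many $A>A_0$. Fix such an $A$ and put $\psi:=F+\frac A2|\cdot-y|^2$.

We have $\nabla\psi(x)=0$, and $x\in N_y$ by \eqref{eq:sym}. On $B\cap N_y$, the function $\psi$ extends to the convex function $F_y+\frac A2|\cdot-y|^2$. So $x$ minimizes it there. Let $z'$ be a point of $H\cdot z$ nearest to $y$. Then $z'\in B\cap N_y$, and hence $\psi(x)\le\psi(z')\le\psi(z)$. Expand this inequality, let $A\downarrow A_0$, and repeat the argument for $-F$. We obtain
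\[
\big|F(z)-F(x)-\ip{\nabla F(x)}{z-x}\big|\le\tfrac{A_0}2|z-x|^2 .
\]
It follows that each of $\frac{A_0}2|\cdot|^2\pm F$ equals, on $B\cap V_\pr$, the supremum of its tangent affine functions, whose slopes are bounded. So $F$ extends continuously to $B$, and both extended functions are convex. The distributional Hessian of $F$ thus lies between $-A_0I$ and $A_0I$, and is a bounded function. It equals the classical Hessian on $B\cap V_\pr$, which has full measure in $B$. By homogeneity, the same conclusions hold on every ball, with other constants.

\textbf{Step 3: The Laplacian along lines.} Fix a principal $x$ and $v\in N_x$, and put $x_t=x+tv$. Let $\xi_1,\xi_2,\dots$ be a basis of a complement $\mm$ of the Lie algebra of $H_x$ in $\hh$. Define $E:\mm\times N_x\to V$ by $E(\xi,w)=e^\xi w$. If $x_t$ is principal, then $F(E(\xi,w))=F_x(w)$ near $(0,x_t)$. All derivatives of $E$ at $(0,x_t)$ are polynomials in $t$. Its Jacobian determinant there is a nonzero constant times
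\[
\delta(t):=\det\big(\ip{\xi_ix}{\xi_jx}+t\ip{\xi_iv}{\xi_jx}\big)_{i,j}.
\]
The first matrix is positive definite. The second is symmetric, because
\[
\ip{\xi_iv}{\xi_jx}-\ip{\xi_jv}{\xi_ix}=-\ip{v}{[\xi_i,\xi_j]x}=0 .
\]
So $\delta$ has only real roots. By the chain rule, $\Delta F(x_t)$ agrees, off a finite set, with a polynomial divided by a power of $\delta(t)$. By Step 2 it is bounded on bounded sets, so this quotient is a polynomial. By continuity, the agreement holds whenever $x_t$ is principal.

Thus $\Delta F$ satisfies the hypotheses with degree $k-2$, and it is a polynomial by induction. By Step 2 this polynomial is the distributional Laplacian of $F$ on $V$. Elliptic regularity shows that $F$ is smooth on $V$, and a smooth homogeneous function is a polynomial.
\end{proof}

\subsection{The Construction for Linear Actions}
\label{app:construct}

The induction needs a class of pairs that is closed under passing to slices.

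\begin{definition}
Let $W\le H$ be closed, and let $P\subseteq V$ be a closed $W$-invariant cone that meets every $H$-orbit. The pair $(W,P)$ is \emph{admissible} if every $W$-invariant polynomial agrees on $P$ with an $H$-invariant polynomial. In that case, for any polynomial $Q$, we let $\Pi Q$ be the $H$-invariant polynomial with
\[
\Pi Q(y)=\int_WQ(gy)\,dg\qquad(y\in P).
\]
We also put $d(P):=\max_{y\in P}\dim(W\cdot y)$.
\end{definition}

\begin{lemma}
\label{lem:adm}
The holonomy pair of $V$ is admissible, and $d(P)=\hol(V)$.
\end{lemma}
\begin{proof}
The leaf $\LL$ is invariant under positive dilations, so $P$ is a cone. By Lemma~\ref{lem:line} it contains $N_{z_0}$, so it meets every orbit. Since $H_{z_0}\le W$ fixes $P$ pointwise, $d(P)=\dim(W\cdot z_0)$.

Let $Q$ be a homogeneous $W$-invariant polynomial. Define $F$ on $V_\pr$ by $F(hy):=Q(y)$ for $h\in H$ and $y\in\LL$. This is well defined, because $y,hy\in\LL$ implies $h\in W_0$. The function $F$ is invariant, homogeneous, and bounded on bounded sets. For $y\in\LL$ it equals $Q$ on $N_y\cap V_\pr\subseteq\LL$. So it is polynomial along the lines in Lemma~\ref{lem:poly}. It is also smooth, since $H\times N_y\to V$ is a submersion at $(e,y)$. By Lemma~\ref{lem:poly}, $F$ is an invariant polynomial. It agrees with $Q$ on $\LL$, and therefore on $P$.
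\end{proof}

\begin{lemma}
\label{lem:props}
If $(W,P)$ is admissible, then $P\cap H\cdot y=W\cdot y$ for all $y\in P$. Moreover, principal points are dense in $P$, and $N_y\subseteq P$ for every principal $y\in P$.
\end{lemma}
\begin{proof}
The first claim holds because $W$-invariant polynomials separate $W$-orbits. Hence $P/W\to V/H$ is a continuous proper bijection, and so a homeomorphism. Thus $P\to V/H$ is open, which gives the density.

Let $\mu_x$ be the $W$-invariant probability measure on $P\cap H\cdot x$. Then $\int Q\,d\mu_x=\Pi Q(x)$, so this family is $\infty$-polynomial. Let $y\in P$ and $u\in N_y$ be principal. Lemma~\ref{lem:transport} gives $\int_WQ(gu)\,dg=\int Q\,d\mu_u$ for all polynomials $Q$. So $W\cdot u$ is the support of $\mu_u$, and $u\in P$. Such points $u$ are dense in $N_y$, and $P$ is closed.
\end{proof}

For a unit vector $q\in P$, let $V':=N_q\cap q^\perp$. By the slice theorem on the unit sphere, for small $\varepsilon$ the map $(a,[h,w])\mapsto a\,h(q+w)$ is a diffeomorphism from
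\[
(0,\infty)\times\big(H\times_{H_q}\{w\in V':|w|<\varepsilon\}\big)
\]
onto an open set $U_q$, invariant under $H$ and under dilations. Put
\[
P':=\{w\in V'\mid q+tw\in P\text{ for all }t\ge0\}.
\]

\begin{lemma}[Slices]
\label{lem:slice}
If $(W,P)$ is admissible, then $(W_q,P')$ is admissible for the action of $H_q$ on $V'$, and $\dim(W\cdot q)+d(P')\le d(P)$.
\end{lemma}
\begin{proof}
Clearly $P'$ is a closed $W_q$-invariant cone. Let $y=a\,h(q+w)\in P\cap U_q$. We claim that $h(q+tw)\in P$ for all real $t$. If $y$ is principal, then $N_y$ contains $y$ and $hq$ by \eqref{eq:sym}, and $N_y\subseteq P$ by Lemma~\ref{lem:props}. The general case follows by density, since $hq$ and $hw$ depend continuously on $y$.

Given a small $w\in V'$, choose $h$ with $h(q+w)\in P$. The claim at $t=0$ gives $hq\in P\cap H\cdot q=W\cdot q$. So $h=gl$ with $g\in W$ and $l\in H_q$, and the claim gives $lw\in P'$. By scaling, $P'$ meets every $H_q$-orbit.

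Let $Q$ be a $W_q$-invariant polynomial on $V'$, homogeneous of degree $k$. The points $g(q+w)$ with $g\in W$ and $|w|<\varepsilon$ form an embedded submanifold, and $g(q+w)\mapsto Q(w)$ is a smooth $W$-invariant function on it. Cut it off in $|w|$, extend it smoothly to $V$, and average over $W$. This gives a smooth $W$-invariant $\phi$ with $\phi(q+w)=Q(w)$ for small $w\in V'$. By Schwarz's theorem, $\phi=\psi(Q_1,\dots,Q_m)$ with $\psi$ smooth and the $Q_i$ being $W$-invariant polynomials. The smooth $H$-invariant function $\tilde\phi:=\psi(\Pi Q_1,\dots,\Pi Q_m)$ equals $\phi$ on $P$. Hence
\[
\tilde\phi(q+tw)=t^kQ(w)\qquad\text{for }w\in P'\text{ and small }t\ge0.
\]
The degree $k$ Taylor term of $\tilde\phi(q+\cdot)$ on $V'$ is therefore an $H_q$-invariant polynomial equal to $Q$ on $P'$.

Finally, $W_{q+w}=(W_q)_w$ for small $w\in P'$. So $\dim W\cdot(q+w)=\dim(W\cdot q)+\dim(W_q\cdot w)$.
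\end{proof}

\begin{proposition}
\label{prop:build}
Let $(W,P)$ be admissible. There is a constant $C$ such that, for every integer $r\ge1$, the space $V$ has a conical weighted canonicalization of order $r$ and size at most $Cr^{d(P)}$, whose atoms lie in $P$ and which satisfies $RQ=\Pi Q$ whenever $\deg Q\le r$.
\end{proposition}
\begin{proof}
We use induction on $\dim V$, the case $V=0$ being trivial. Fix a unit vector $q\in P$.

\textbf{Step 1: Cubature.} Consider the polynomials on $\mathrm{End}(V)$ that are invariant under right multiplication by $W_q$. Let $\mathcal E_r$ consist of the restrictions to $W$ of those of degree at most $r$. Let $\alpha=(\alpha_1,\dots,\alpha_m)$ list homogeneous generators of this invariant algebra. Every element of $\mathcal E_r$ is a polynomial of degree at most $r$ in $\alpha$.

Compact linear groups are algebraic, so $\alpha(W)$ is semialgebraic. Its dimension is at most $\dim(W/W_q)$, and its Zariski closure has the same dimension. The growth of the Hilbert function gives $\dim\mathcal E_r=O(r^{\dim W\cdot q})$. By Carath\'eodory's theorem, there are at most $\dim\mathcal E_r+1$ elements $g_i\in W$ and convex weights $\lambda_i$ with
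\[
\sum_i\lambda_i\phi(g_i)=\int_W\phi(g)\,dg\qquad(\phi\in\mathcal E_r).
\]

\textbf{Step 2: One slice.} By Lemma~\ref{lem:slice} and induction, $(W_q,P')$ has measures $\nu'_w$ with the stated properties. On $U_q$ define
\[
R_qf\big(a\,h(q+w)\big):=\sum_i\lambda_i\int f\big(a\,g_i(q+w')\big)\,d\nu'_w(w').
\]
This is well defined and $H$-invariant, since $\nu'_{lw}=\nu'_w$ for $l\in H_q$. It commutes with dilations, and its atoms lie in $P$ and in the orbit of the argument. By Lemma~\ref{lem:slice} there are $O(r^{d(P)})$ atoms. By Lemma~\ref{lem:param}, with $a$ as the parameter, $R_q$ maps $C^j(V)$ into $C^j(U_q)$ for $j\le r$.

Every orbit in $U_q$ contains a point $y=a(q+w)$ with $w\in P'$, and then $y\in P$. If $\deg Q\le r$, then $w'\mapsto Q(a\,g_i(q+w'))$ also has degree at most $r$. So the induction hypothesis and Step 1 give
\[
R_qQ(y)=\sum_i\lambda_i\int_{W_q}Q(g_ily)\,dl=\int_WQ(gy)\,dg=\Pi Q(y).
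\]
By invariance, $R_qQ=\Pi Q$ on $U_q$.

\textbf{Step 3: Gluing.} Finitely many sets $U_q$, chosen independently of $r$, cover $V\setminus\{0\}$. Take a subordinate smooth partition of unity $(\chi_q)$, invariant under $H$ and under dilations. Set $Rf:=\sum_q\chi_qR_qf$ away from $0$, and $Rf(0):=f(0)$. Then $RQ=\Pi Q$ for $\deg Q\le r$, and Lemma~\ref{lem:cone} shows that $R$ has order $r$.
\end{proof}

\begin{corollary}
\label{cor:linear}
Lemma~\ref{lem:orb} and Theorem~\ref{thm:hol}(b) hold for linear actions.
\end{corollary}
\begin{proof}
The orbit equivalence follows from Lemmas~\ref{lem:adm} and~\ref{lem:props}. The atoms in Proposition~\ref{prop:build} lie in $P\cap H\cdot x=W\cdot T(x)$. So $f_W\circ T=Rf_W$ for every $W$-invariant $f_W$. This proves regularity for every finite $r$, and hence for $r=\infty$. An $H$-invariant function satisfies $f=f\circ T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:orb} and Theorem~\ref{thm:hol}}
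\label{app:hol}

\begin{proof}
\textbf{Step 1: Principal orbits.} The group $G$ permutes the leaves, so $\LL$ meets each principal orbit in exactly one $W_0$-orbit. Hence
\[
\beta:Z_\pr\to G/W,\qquad\beta(g\cdot y):=gW\quad(y\in\LL),
\]
is well defined, equivariant, and constant on leaves. It is continuous, because $(g,v)\mapsto g\cdot\exp_yv$ is a submersion for small $v\in N_y$, and $\beta(g\cdot\exp_yv)=gW$. Also $\beta^{-1}(eW)=W\cdot\LL\subseteq P$, since $P$ is $W$-invariant.

\textbf{Step 2: Comparison with a slice.} Fix $q\in Z$, and put $H:=G_q$, $V:=N_q$ and $\iota:=\exp_q|_V$. For $w\in V_\pr$, the points $\iota(tw)$ with small $t>0$ are linked to each other. So $\beta_q(w):=\beta(\iota(tw))$ defines a continuous $H$-equivariant map on $V_\pr$. We claim that it is constant on the leaves of $V$.

Let $w,w'\in V_\pr$ be linked. Choose a complement $\mm$ of $\hh$ in the Lie algebra of $G$, and use coordinates
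\begin{equation}
\label{eq:chart}
(\xi,v)\mapsto e^\xi\cdot\iota(v),\qquad(\xi,v)\in\mm\times V\text{ small}.
\end{equation}
At $y_t:=(0,tw)$, the tangent space to the orbit is $\mm\times\hh w$, independently of $t>0$. As $t\downarrow0$, the metric at $y_t$ tends to the metric at $q$. So $N_{y_t}$ tends to $\{0\}\times N_w$, and we can choose $v_t\in N_{y_t}$ tending to $(0,w'-w)$. The point $z_t:=\exp_{y_t}(tv_t)$ has coordinates $(o(t),\,tw'+o(t))$. That is, $z_t=g_t\cdot\iota(tw_t)$ with $g_t\to e$ and $w_t\to w'$. For small $t$ it is principal and linked to $y_t$. Therefore
\[
\beta_q(w)=\beta(z_t)=g_t\,\beta_q(w_t)\longrightarrow\beta_q(w'),
\]
which proves the claim.

\textbf{Step 3: Lemma~\ref{lem:orb} and parts (a), (b).} After moving $q$ along its orbit, we may assume that $\beta_q(w_0)=eW$ for some $w_0\in V_\pr$. Let $(W',P')$ be the holonomy pair of $V$ at $w_0$. Let $P'_\varepsilon$ be the part of $P'$ in the ball that defines the tube $U$ at $q$. Step 2 gives $W'\le W$ and $\iota(P'_\varepsilon)\subseteq P$.

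The set $S:=W\cdot\iota(P'_\varepsilon)$ lies in $P$. It is closed in $U$, because the quotient map by the compact group $H$ is closed. By Corollary~\ref{cor:linear}, it meets each $G$-orbit in $U$ in exactly one $W$-orbit. On each principal orbit in $U$, this $W$-orbit contains a point with $\beta=eW$, and so contains all points of $\LL$ in that orbit. Thus $\LL\cap U\subseteq S$, and taking closures gives $P\cap U=S$. This proves Lemma~\ref{lem:orb}, and (a) follows.

Let $f_W\in C^r(Z)$ be $W$-invariant. Then $f_W\circ\iota\in C^r(V)$ is $W'$-invariant. The $H$-invariant function $f_G\circ\iota$ agrees with it on $P'_\varepsilon$, so $f_G\circ\iota$ is $C^r$ near $0$ by Corollary~\ref{cor:linear}. By \eqref{eq:chart} and invariance, $f_G$ is $C^r$ near $G\cdot q$. Every $G$-invariant $f$ equals $f\circ T$, so (b) holds.

\textbf{Step 4: Part (c).} Let $\nu_x$ be the $L$-invariant probability measure on $L\cdot T'(x)$. By hypothesis, $x\mapsto\int Q\,d\nu_x$ is smooth for every polynomial $Q$. Apply Lemma~\ref{lem:blow} along subsequences for which $T'(tx)/t$ converges. We obtain an $\infty$-polynomial family in which each $\mu_x$ is the invariant measure on an $L$-orbit. Choose a principal $z_0$ in the support of $\mu_{z_0}$. For $g\in W_0$, Lemma~\ref{lem:transport} with $x=z_0$ and $u=gz_0$ gives
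\[
\int_LQ(lgz_0)\,dl=\int_LQ(lz_0)\,dl\qquad\text{for all polynomials }Q.
\]
So $gz_0\in L\cdot z_0$, that is, $g\in L\,G_{z_0}$. This set is compact, so it contains $W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}
\label{app:size}

\begin{proof}
\textbf{Upper bound.} For $q\in Z$, Lemma~\ref{lem:adm} and Proposition~\ref{prop:build} give an operator $R'$ on $N_q$ of order $r$ and size at most $Cr^{\kappa(Z)}$. By finite type, $C$ can be chosen independently of $q$. On the tube at $q$, set
\[
R_qf(g\cdot\exp_qv):=R'(f\circ\exp_q)(v).
\]
This operator preserves $C^j$ for $j\le r$. The cover by tubes has a locally finite invariant open refinement in which no point lies in more than $\dim Z+1$ sets. Combine the $R_q$ with a smooth invariant partition of unity subordinate to this refinement. The result has order $r$ and size at most $(\dim Z+1)Cr^{\kappa(Z)}$.

\textbf{Lower bound.} Let $(\nu_z)$ have size $s$, with $R(C^\infty)\subseteq C^r$. Write $\kappa:=\kappa(Z)$, and choose $q$ with $\hol(N_q)=\kappa$. Moving $q$ along its orbit, we may assume that it is an atom of $\nu_q$. Put $H:=G_q$ and $V:=N_q$, and let $\pi(\xi,v):=v$ in the chart \eqref{eq:chart}. Choose a smooth $\chi\ge0$, compactly supported in this chart, with $\int\chi\,d\nu_q=1$.

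For small $x\in V$, the measure $\tilde\nu_x:=\pi_*(\chi\,\nu_{\iota(x)})$ has at most $s$ atoms, all in $H\cdot x$. For every polynomial $Q$, the function
\[
x\longmapsto\int Q\,d\tilde\nu_x=R\big(\chi\cdot(Q\circ\pi)\big)(\iota(x))
\]
is $C^r$. Lemma~\ref{lem:blow} yields an $r$-polynomial family $(\mu_x)$. Each $\mu_x$ has at most $s$ atoms, since this property survives weak limits on a compact set.

Let $x\in V$ be principal, let $W$ be the holonomy subgroup of $V$ at $x$, and write $\mu_x=\sum_iw_i\delta_{h_ix}$ with all $w_i>0$. Lemma~\ref{lem:transport} with $u=gx$ gives
\[
\sum_iw_i\,Q(h_igx)=\sum_iw_i\,Q(h_ix)\qquad(\deg Q\le r/D)
\]
for $g\in W_0$, and by continuity for $g\in W$. Put $m:=\lfloor r/(2D)\rfloor$. Suppose that a polynomial of degree at most $m$ vanishes at all the atoms. Applying the identity to its square shows that it vanishes on $h_1W\cdot x$. Hence
\begin{equation}
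\label{eq:lower}
s\;\ge\;\dim\{Q|_{W\cdot x}:\deg Q\le m\}.
\end{equation}
The orbit $W\cdot x$ is a submanifold of dimension $\kappa$, so its orthogonal projection to a tangent space has nonempty interior. Polynomials on that tangent space therefore restrict injectively, and
\[
s\ge\binom{m+\kappa}{\kappa}\ge\frac{(m+1)^\kappa}{\kappa!}\ge\frac1{\kappa!}\Big(\frac r{2D}\Big)^{\kappa}.\qedhere
\]
\end{proof}

\subsection{Properties of the Reduction}
\label{app:props}

\begin{proof}[Proof of Corollary~\ref{cor:polar}]
We first show that $\hol(V)=0$ exactly when $V$ is polar. Put $N:=N_{z_0}$. If $V$ is polar, then $N_y=N$ for all principal $y\in N$, so $P=N$. The tangent space of $W\cdot z_0$ then lies in $N\cap\hh z_0=0$.

Conversely, suppose that $W/H_{z_0}$ is finite. Since $\LL=W_0\cdot(N\cap V_\pr)$, the set $P$ is a finite union of subspaces $gN$. Let $y\in N$ be principal and outside all those subspaces that differ from $N$. The subspace $N_y\subseteq P$ lies in one of the $gN$ and contains $y$, so $N_y=N$. Such points $y$ are dense in $N$, so $V$ is polar.

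For polar $V$, define $Rf(x):=\int_Wf(g\,T(x))\,dg$. This has size at most $|W\cdot z_0|$, and it has order $\infty$ by Theorem~\ref{thm:hol}(b). For large $r$, inequality \eqref{eq:lower} gives $s_r(V)\ge|W\cdot z_0|$. If all slices of $Z$ are polar, these operators glue as in Appendix~\ref{app:size}. Otherwise $\kappa(Z)\ge1$, and $s_\infty(Z)\ge s_r(Z)\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:perm}]
Full averaging gives $s_r\le n!$. Now let $(\nu_z)$ have order $1$. Say that $z$ has \emph{type $k$} if $z_1=\dots=z_k$ and there are no other coincidences among its columns. We show by downward induction on $k$ that, for some $z$ of type $k$, the measure $\nu_z$ has at least $n!/k!$ atoms. For $k=n$ take $z=0$.

Let $z$ be such a point with $k\ge2$. Fix a unit vector $a\in\RR^d$, and obtain $z(t)$ by adding $ta$ to the column $z_k$. For small $t>0$ it has type $k-1$. Let $y$ be an atom of $\nu_z$, and let $I$ index its $k$ equal columns. The orbit of $z(t)$ has exactly $k$ points near $y$, obtained by adding $ta$ to one column $i\in I$. Let $m_i(t)$ be their weights in $\nu_{z(t)}$. Choose a smooth $\chi$ equal to $1$ near $y$ and to $0$ near the other points of the orbit of $z$. Then
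\[
\sum_{i\in I}m_i(t)=R\chi(z(t))\longrightarrow\nu_z(\{y\})>0 .
\]
For $i,j\in I$, put $f(x):=\chi(x)\ip{a}{x_i-x_j}$. Then $Rf(z(t))=t\,(m_i(t)-m_j(t))$.

The function $Rf$ is invariant and $C^1$. So its $k$ directional derivatives at $z$ that move one of the equal columns along $a$ coincide. Their sum is $0$, because $Rf$ vanishes when all $k$ columns are moved slightly together. Each derivative is therefore $0$, which gives $m_i(t)-m_j(t)\to0$. Hence all $m_i(t)$ are positive for small $t$. Every atom of $\nu_z$ thus splits into $k$ atoms of $\nu_{z(t)}$, and the induction is complete.
\end{proof}

\section{Computations for Point Clouds}
\label{app:comp}

\begin{proof}[Proof of Proposition~\ref{prop:enf}]
We have $X\times M\cong G\times_HV$, where $V=\RR^{d\times k}$ and $H$ is $\mathrm{O}(d)$ or $\mathrm{SO}(d)$. Since $V$ is a slice representation, $\kappa\ge\hol(V)$. Proposition~\ref{prop:build} on $V$ gives $s_r(X\times M)=O(r^{\hol(V)})$, so the lower bound of Theorem~\ref{thm:size} forces $\kappa=\hol(V)$.

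Here $N_x=\{y\mid yx^\top=xy^\top\}$, and matrices of full rank are principal. Such a matrix $x$ is linked to $xS$ for every invertible symmetric $S$. These $S$ generate $\mathrm{GL}_k(\RR)$, since they include the reflections and the positive definite matrices. So the leaf of $x$ contains all matrices with the same column space as $x$.

If $k\ge d$, the leaf contains $H\cdot x$. Thus $W=H$ and $\hol(V)=\binom d2$. If $k<d$, the principal points are exactly the matrices of rank $k$, and $yx^\top=xy^\top$ forces the columns of $y$ into the column space of $x$. So $W$ is the stabilizer of that space, on which it acts as $\mathrm{O}(k)$. Thus $\hol(V)=\binom k2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Identify $e_1^\perp$ with $\RR^2$. For nonzero $y\in\RR^{2\times k}$, let $\rho_j\in\mathrm{SO}(2)$ send $y_j$ to $|y_j|e_2$, and set
\[
R'\phi(y):=\sum_{j:\,\omega_j(y)>0}\frac{\omega_j(y)}{r+1}\sum_{b=0}^r\phi(\sigma^b\rho_jy),\qquad R'\phi(0):=\phi(0).
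\]
This operator is conical. It preserves every $C^j$ away from $0$, because $\eta$ vanishes near $0$. On polynomials of degree at most $r$ it is the average over $\mathrm{SO}(2)$, since $r+1$ equally spaced angles integrate trigonometric polynomials of degree at most $r$. By Lemma~\ref{lem:cone}, $R'$ has order $r$.

On $\{x_i\ne0\}$, choose locally a smooth $h(x)\in\mathrm{SO}(3)$ with $hx_i=|x_i|e_1$. Apply $R'$ to $\sum_a\lambda_af(g_a\,\cdot)$ in the last two rows, with the first row as a parameter, and evaluate at $hx$. The result is $F_i(x)$. It does not depend on the choice of $h$, so it is invariant. By Lemma~\ref{lem:param}, it is $C^j$ whenever $f$ is, for $j\le r$. Hence $R$ maps $C^j$ functions to functions that are $C^j$ away from $0$.

For a polynomial $f$ of degree at most $r$, we have $F_i(x)=\sum_a\lambda_a\psi(g_a)$, where
\[
\psi(g):=\int_{\mathrm{SO}(2)}f(glhx)\,dl .
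\]
The function $\psi$ is right $\mathrm{SO}(2)$-invariant and is a combination of matrix coefficients of representations of spin at most $r$. It is therefore a combination of spherical harmonics of degree at most $r$ in $ge_1$. So $F_i(x)$ is the average of $f$ over $\mathrm{SO}(3)\cdot x$, which is a polynomial in $x$ independent of $i$. Lemma~\ref{lem:cone} now shows that $R$ has order $r$.

Finally, $y_i=0$ in the $i$-th pass of the algorithm. So at most $k(k-1)$ values of $\bar f$ occur, and each uses $(r+1)A$ values of $f$.
\end{proof}

\end{document}
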